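# The Limit Control Principle for Markov Control Problems with an Unknown Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a finite Markov decision process with transition law $p+\epsilon d$, where $p$ and $\epsilon$ are known and the disturbance $d$ must be learned during control. No ergodicity assumption is made. For every compactly supported prior on $d$, the Bayes limiting average value converges as $\epsilon\to0$, and near-optimal strategies need only a bounded number of switches between deterministic strategies. The worst-case value and the minimax regret also converge, provided $d$ ranges over a compact set on which the coefficient of each new transition is either zero or bounded away from zero. The same conclusions hold for any finite set of analytic perturbations. Examples show that these restrictions cannot simply be dropped.**

## I. Introduction

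The long-run behavior of a finite Markov decision process (MDP) can change abruptly when a small disturbance creates new transitions [16]. Singular perturbation theory describes this change [7]. In particular, Abbad and Filar [1] showed that the optimal limiting average reward under the law $p+\epsilon d$ converges as $\epsilon\to0$. They also showed that a solution of the resulting limit problem is nearly optimal for all small $\epsilon$. This is their *limit control principle*. Algorithms for the limit problem were developed in [2], [4].

The motivation in [1] is that the data of an MDP are rarely known exactly. Yet the limit problem can only be written down if $d$ is known. For unspecified disturbances, [1] treats the unichain, communicating, and discounted cases, where the disturbance can be ignored. In a multichain model it cannot be ignored. The controller must learn it, and the transitions that carry information may be irreversible. We ask whether this problem of simultaneous learning and control has a limit.

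An example shows that something new is involved. Let $\theta=\pm1$ be a hidden fair sign. The process repeatedly tosses a coin whose probability of heads is $1/2+\epsilon\theta$. After each toss, two successive transitions, each of probability $\epsilon$, lead to a state where the controller must guess $\theta$. If either fails, the coin is tossed again. A guess leads to a waiting state, which is left with probability $\epsilon$ per step for an absorbing state. The reward there is 1 if the guess was right, and all other rewards are 0.

The number of tosses, multiplied by $\epsilon^2$, converges in law to a unit exponential variable $\tau$. Guessing by majority is optimal. With $W$ an independent standard normal variable, the optimal reward therefore tends to

$$\Pr(W<2\sqrt\tau)=\tfrac12+\tfrac12Ee^{-W^2/4}=\frac12+\frac1{\sqrt6}.$$

When the disturbance is known, rational data give rational limits, and an $O(\epsilon)$ change in a positive probability has no effect on the limit. Both properties fail here.

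We prove the following, with $\epsilon$ known to the controller and with no assumption on the ergodic structure.

1. Under the law $p+\epsilon d$, the Bayes value converges for every compactly supported prior on $d$.
2. The worst-case value and the minimax regret converge for every compact set of disturbances whose nonzero coefficients on new transitions are bounded away from zero.
3. All three quantities converge for every finite set of transition laws that are analytic in $\epsilon$.

In each case, any prescribed accuracy is achieved with a number of switches between deterministic strategies that does not depend on $\epsilon$. For finitely many polynomial laws with rational coefficients, the Bayes and worst-case limits can be computed to any accuracy.

Classical adaptive control [10] imposes recurrence conditions under which learning costs nothing in the long run. Wang and Si [19] obtain the corresponding robust result for weakly communicating models. Without such conditions, finitely many candidate laws have been studied as multi-environment MDPs [15], [6], [5]. Bordais and Raskin [5] approximate the Bayes value and prove a minimax theorem. Those results concern fixed laws, and the bound in [5] on the number of informative steps diverges as $\epsilon\to0$. Poisson and diffusion models of learning are known for bandit problems [14], [3], where there is no controlled state. To our knowledge, no limit theorem was available for learning in a general singularly perturbed MDP.

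There are two obstacles. First, the observations that inform the controller are also the transitions that move the state. We separate these roles using Le Cam's approximate sufficiency [11], the exponential mechanism of [13], and relative perturbation bounds [8], [18]. Second, a general prior may hide useful information at arbitrarily fine precision. We show that a bounded precision suffices, uniformly as $\epsilon\to0$.

Section II contains definitions. Section III reduces one phase of learning to a finite MDP, and Section IV proves the limit theorems. Section V treats discounting and computation. Section VI gives the counterexamples.

## II. Definitions and Preliminaries

Let $S$ be a set of $N$ states. The finite action sets $A(s)$ are disjoint, and $A$ is their union. Rewards satisfy $r(a)\in[0,1]$. For $0<\epsilon\le\epsilon_0$ the transition law is $q_{\epsilon,\theta}(j|a)$, where $\theta\in\Theta$ is fixed but unknown.

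A strategy may depend on $\epsilon$, on the observed states and actions, and on private randomization. As in [1], *deterministic* means stationary and nonrandomized. An *$n$-switch strategy* follows deterministic strategies in succession and changes at most $n$ times. Its choices may depend on the history and on private randomization.

Let $J_{\epsilon,\theta}(s,\pi)$ be the lower limit of the expected average reward. Let $\underline r$ and $\bar r$ be the lower and upper limits of the average reward along a path, and let $\underline J$ and $\bar J$ be their expectations. By Fatou's lemma, $\underline J\le J\le\bar J$. Write $J_{\epsilon,\theta}(s)=\sup_\pi J_{\epsilon,\theta}(s,\pi)$. For a prior $\mu$ on $\Theta$ define

$$B_\epsilon(s,\mu)=\sup_\pi\int J_{\epsilon,\theta}(s,\pi)\,\mu(\mathrm d\theta),\qquad V_\epsilon(s)=\sup_\pi\inf_\theta J_{\epsilon,\theta}(s,\pi),$$

$$\mathrm{Reg}_\epsilon(s)=\inf_\pi\sup_\theta\,[J_{\epsilon,\theta}(s)-J_{\epsilon,\theta}(s,\pi)].$$

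Define $\bar B_\epsilon$ like $B_\epsilon$, with $\bar J$ in place of $J$.

Given a transition law $p$, call $j$ *rare* for $a$ if $p(j|a)=0$. A *disturbance* is an array $d(j|a)$ with zero row sums and nonnegative rare entries. A set of disturbances is *separated* if, for some $c>0$, none of its members has a rare entry in $(0,c)$. We treat two cases together.

*Case A:* $\Theta$ is a compact separated set of disturbances, and $q_{\epsilon,d}=p+\epsilon d$.

*Case B:* $\Theta$ is a finite set of distinct families $\epsilon\mapsto q_{\epsilon,\theta}$, each analytic at $\epsilon=0$.

*Remark 2.1:* In Case B we may assume that $q_{0,\theta}$ does not depend on $\theta$. Let each action $a$ lead to a new state with reward $r(a)$, from which the process moves to $j$ with probability $\epsilon q_{\epsilon,\theta}(j|a)$ and otherwise stays. The holding times are i.i.d. and independent of the destinations and of $\theta$, so they amount to private randomization. By the strong law for martingale differences, $\underline r$ and $\bar r$ are almost surely unchanged. All our lower bounds concern $\underline J$ and all our upper bounds concern $\bar J$, so they transfer to the original model.

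Call a family of transition laws $P_{\epsilon,\theta}$, indexed by a compact metric space, *admissible* if it has two properties. Its entries are analytic at $\epsilon=0$. Also, for every $\lambda>1$, all sufficiently close $\theta,\theta'$ satisfy $P_{\epsilon,\theta}\le\lambda P_{\epsilon,\theta'}$ for all $\epsilon\le\epsilon_0$. Both cases are admissible when $\epsilon_0$ is small.

The next two lemmas are known in substance [1], [8], [18]. We write $P^*$ for the Cesaro-limit matrix of $P$.

*Lemma 2.1:* If $P,P'$ are stochastic $n\times n$ matrices with $\lambda^{-1}P\le P'\le\lambda P$, then $P'^*\le\lambda^{4n}P^*$. For an admissible family of stochastic matrices, $P^*_{\epsilon,\theta}$ converges as $\epsilon\to0$, uniformly in $\theta$, to a continuous function of $\theta$.

*Proof:* The two matrices have the same ergodic classes. Each nonzero entry of $P^*$ is an absorption probability times a stationary probability. By the graph formulas of [8, Ch. 6, §3], each factor is a ratio of polynomials in the entries of $P$, with nonnegative coefficients and degree at most $n$. This gives the inequality.

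For an admissible family, the entries of $P^*_{\epsilon,\theta}$ are bounded and meromorphic at $\epsilon=0$, so they converge. The inequality makes them equicontinuous in $\theta$. □

*Lemma 2.2:* Consider an MDP with $n$ states, rewards in $[0,1]$, law $q$, and optimal limiting average reward $w$. Let $(s_t,a_t)$ be adapted to any filtration. Suppose that the conditional law of $s_{t+1}$, given the past and $a_t$, always lies between $\lambda^{-1}q(\cdot|a_t)$ and $\lambda q(\cdot|a_t)$. Then
$$E\bar r\le w(s_0)+(\lambda^{4n}-1).$$
If each state has only one action, then also $E\underline r\ge w(s_0)-(\lambda^{4n}-1)$.

*Proof:* For each action, the permitted laws form a polytope. Make its vertices into separate actions. The resulting finite MDP has a deterministic optimal strategy, so its value $w'$ is at most $\lambda^{4n}w$ by Lemma 2.1.

By the multichain linear program [9], there is a vector $\psi$ such that
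$$w'(s)\ge q'w',\qquad w'(s)+\psi(s)\ge r(a)+q'\psi$$
for every $a\in A(s)$ and every vertex $q'$ of its polytope. By convexity these inequalities hold for every permitted law. Thus $w'(s_t)$ is a bounded supermartingale, and the strong law for martingale differences gives $\bar r\le\lim_t w'(s_t)$. This proves the first claim. For the second, replace $r$ by $1-r$. □

Distances between probability laws are measured in total variation. We use the standard Hellinger bound [11]

$$\|P^{\otimes n}-Q^{\otimes n}\|^2\le n\sum_j\big(\sqrt{P(j)}-\sqrt{Q(j)}\big)^2.\tag{2.1}$$

## III. Reduction to a Finite MDP

We first record, for each uncertain action, the next thing that can be learned about it and the time scale on which this happens.

A *chart* consists of an open and closed set $\Theta'\subseteq\Theta$, a nonempty set $A'\subseteq A$ of *active* actions, and the following data for each $a\in A'$:

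- a scale $\eta=\epsilon^k$, with $k\ge1$ an integer;
- a partition $S=S_1\cup S_2\cup S_3$;
- a law $\bar p$ on $S_2$, analytic in $\epsilon$, with $\bar p(j)/\eta\to\infty$ for every $j\in S_2$;
- a continuous map $\chi_a=(y,x):\Theta'\to\mathbb R_+^{S_1}\times\mathbb R^{S_2}$.

We suppress the index $a$ where possible. Write $q=q_{\epsilon,\theta}(\cdot|a)$ and let $\tilde q$ be $q$ conditioned on $S_2$. We require, uniformly on $\Theta'$,

$$\frac{q(j)}\eta\to y_j\quad(j\in S_1),\qquad x_j^\epsilon:=\frac{\tilde q(j)-\bar p(j)}{\sqrt{\eta\bar p(j)}}\to x_j\quad(j\in S_2),\qquad q(S_3)\to0.\tag{3.1}$$

A prior $\nu$ *fits* the chart if it is carried by $\Theta'$ and the function $\epsilon\mapsto q_{\epsilon,\theta}(j|a)$ is $\nu$-almost surely constant in $\theta$ whenever $a$ is inactive or $j\in S_3$. Thus transitions into $S_3$ are already known. Over $1/\eta$ uses of $a$, transitions into $S_1$ give Poisson information about $y$, and transitions into $S_2$ give Gaussian information about $x$.

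*Lemma 3.1:* In Cases A and B there are finitely many charts, and a nonnegative integer rank defined on priors, with the following properties. Priors of rank zero are point masses. Every other prior $\nu$ fits a chart such that, for every $\nu'\ll\nu$ and every nonempty $U\subseteq A'$, almost all conditional laws of $\nu'$ given $\chi_U=(\chi_a)_{a\in U}$ have lower rank than $\nu$.

*Proof:* In Case A, let the rank be the number of rows $d(\cdot|a)$ that are not almost surely constant, plus the number of rows whose rare part is not almost surely constant. Take $\Theta'=\Theta$, and make the nonconstant rows active. Let $S_2$ be the support of $p(\cdot|a)$ and let $\bar p=p(\cdot|a)$. If $\rho$ is the sum of the rare entries of the row, then

$$\tilde q(j)-\bar p(j)=\epsilon\,\frac{d(j|a)+\rho\bar p(j)}{1-\epsilon\rho}.$$

If the rare part is not constant, take $k=1$ and put the rare states in $S_1$. Then $y$ is the rare part and $x=0$. Otherwise take $k=2$ and put the rare states in $S_3$. Then $x_j=(d(j|a)+\rho\bar p(j))/\sqrt{\bar p(j)}$, which determines the rest of the row. In both situations, conditioning on $\chi_a$ lowers the rank.

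In Case B, let $\Theta'$ be the support of $\nu$ and let the rank be $|\Theta'|-1$. An action is active if its laws differ within $\Theta'$. For such an action let $\bar q$ be their average, and put

$$\Delta(\epsilon)=\sum_{j:\,\bar q(j)\not\equiv0}\ \sum_{\theta,\theta'\in\Theta'}\frac{(q_\theta(j)-q_{\theta'}(j))^2}{\bar q(j)}.$$

This is a nonzero meromorphic function, and it tends to zero by Remark 2.1. Let $k\ge1$ be its order. Put $S_1=\{j:\bar q(j)=O(\eta)\}$ and $S_3=\emptyset$, and let $\bar p$ be $\bar q$ conditioned on $S_2=S\setminus S_1$. For $j\in S_2$,
$$\tilde q(j)-\bar p(j)=q_\theta(j)-\bar q(j)+O(\eta\bar q(j)).$$
Hence $x_j^\epsilon$ is bounded. Its square is meromorphic and its sign is eventually constant, so (3.1) holds.

Some term of $\Delta$ has exact order $\eta$. If its index $j$ lies in $S_2$, then $x_j$ is nonconstant on $\Theta'$. If $j\in S_1$, the term is at most $|\Theta'|\,|q_\theta(j)-q_{\theta'}(j)|$, so $y_j$ is nonconstant. Conditioning on $\chi_a$ therefore shrinks the support. □

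Fix one of these charts and integers $M\ge T\ge1$, with $M\ge2\sum_jy_j$ for every active action and every $\theta\in\Theta'$. Put $K=TM$. Below, $C$ denotes computable constants that depend only on $N$, $|A|$, and a bound on the maps $\chi_a$. The symbol $o(1)$ refers to $\epsilon\to0$ with $T,M$ fixed, and is uniform in $\theta$ and in the strategies.

For an active action, a *block* is a sequence of $L=\lceil1/(M\eta)\rceil$ elements of $S_2$. Let $\mathcal H\subseteq\mathbb R^{S_2}$ be the orthogonal complement of $\lim_{\epsilon\to0}\sqrt{\bar p}$, and let $W$ be standard Gaussian on $\mathcal H$. Since $x^\epsilon\perp\sqrt{\bar p}$, we have $x\in\mathcal H$.

The next lemma summarizes a block by a label. The label retains almost all the information about $\theta$, but reveals almost nothing about any single transition.

*Lemma 3.2:* There are a finite set $\mathcal Z\subset\mathcal H$, positive laws $\beta(\cdot|x)$ on $\mathcal Z$ that are continuous in $x$, and for each $\epsilon$ a randomized labeling of blocks by elements of $\mathcal Z$, with the following properties. Here $\Pi_\epsilon(\cdot|z)$ is the law of a block of independent $\bar p$-entries, conditioned on the label $z$.

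i) Under $\Pi_\epsilon(\cdot|z)$, the law of each entry given the preceding ones is within a factor $1+o(1)$ of $\bar p$.

ii) A block of independent $\tilde q$-entries, together with its label, is within distance $M^{-2}+o(1)$ of an *ideal block*. An ideal block is obtained by drawing $z$ from $\beta(\cdot|x(\theta))$ and then drawing the entries from $\Pi_\epsilon(\cdot|z)$.

iii) $\beta(\cdot|x)$ is the law of a fixed randomized function $Z$ of $W+x/\sqrt M$. For $x=x(\theta)$ we have $E|Z-W-x/\sqrt M|\le1/M$.

*Proof:* Let $Q(z|w)$ be proportional to $e^{-\kappa|z-w|}$ for $z\in\mathcal Z$. Put $v=x/\sqrt M$ and $\phi_v(w)=e^{\langle v,w\rangle-|v|^2/2}$. Choose $\mathcal Z$ and $\kappa$ so that, for $Z\sim Q(\cdot|W)$ and all $x=x(\theta)$,

$$E|\phi_v(W)-\phi_v(Z)|<M^{-2},\qquad E\,\phi_v(W)|Z-W|<M^{-1}.\tag{3.2}$$

To do so, first take for $Z$ the point nearest to $W$ in a fine net of a large ball, with 0 in the net. Then $|Z-W|\le|W|$, and dominated convergence gives (3.2). Now take $\kappa$ large. Defining $\beta(z|x)=EQ(z|W+v)$ gives iii).

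Let $\xi(j)=\mathbf 1_j/\sqrt{\bar p(j)}-\sqrt{\bar p}$, where $\mathbf 1_j$ is a coordinate vector. Label the block $(X_t)$ by a draw from $Q(\cdot|W_\epsilon)$, where
$$W_\epsilon=L^{-1/2}\sum_{t\le L}\xi(X_t).$$
Since $L\bar p(j)\to\infty$, changing one entry moves $W_\epsilon$ by $o(1)$. It therefore changes each $Q(z|W_\epsilon)$ by a factor $1+o(1)$. Bayes' formula gives i).

For ii), by compactness it suffices to consider sequences with $\epsilon\to0$ and $\theta$ convergent. Take expectations under independent $\bar p$-entries. The vectors $\xi(X_t)$ have mean zero and covariance $I-\sqrt{\bar p}\sqrt{\bar p}^{\,\top}$, so $W_\epsilon\to W$ in law by Lindeberg's theorem. The likelihood ratio of the block is
$$\Lambda=\prod_t(1+\zeta_t),\qquad\zeta_t=\sqrt\eta\,\langle x^\epsilon,\xi(X_t)\rangle.$$
Here $\max_t|\zeta_t|\to0$ uniformly, and $\sum_t\zeta_t^2\to|v|^2$ in probability. Thus $\log\Lambda-\log\phi_v(W_\epsilon)\to0$ in probability. Moreover, $E\Lambda^2=(1+\eta|x^\epsilon|^2)^L$ is bounded, so $\Lambda$ is uniformly integrable.

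The likelihood ratio of an ideal block with label $z$ converges to $\beta(z|x)/\beta(z|0)=E[\phi_v(W)|Z=z]$. The distance in ii) therefore tends to
$$\tfrac12E\big|\phi_v(W)-E[\phi_v(W)|Z]\big|\le E|\phi_v(W)-\phi_v(Z)|<M^{-2}.\qquad\square$$

A *letter* of $a$ is a pair $(j,z)\in(S_1\cup\{\circ\})\times\mathcal Z$. Under its law $\gamma_a(\cdot|\theta)$ the two components are independent. Each $j\in S_1$ has probability $y_j/M$, the symbol $\circ$ has the remaining probability, and $z\sim\beta(\cdot|x)$. This law depends only on $\chi_a(\theta)$. For integers $1\le t\le M$, two bounds hold uniformly in $M$:

$$\big\|\gamma_a(\cdot|\theta)^{\otimes tM}-\gamma_a(\cdot|\theta')^{\otimes tM}\big\|\le Ct\,|\chi_a(\theta)-\chi_a(\theta')|,\tag{3.3}$$

$$E|\hat\chi_a-\chi_a(\theta)|\le C/\sqrt t.\tag{3.4}$$

In (3.4), $\hat\chi_a$ is computed from $tM$ letters. It estimates $y_j$ by the number of occurrences of $j$ divided by $t$, and $x$ by the sum of the labels divided by $t\sqrt M$. Both bounds follow from the Bernoulli probabilities above and Lemma 3.2 iii).

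We now define the *auxiliary MDP* $\hat\Gamma_{\epsilon,\theta}$. Its states are pairs $(s,h)$, where $h=(h_a)_{a\in A'}$ and $h_a$ is a word of at most $K$ letters of $a$. Initially all words are empty. A state is *terminal* if some word has length $K$. Terminal states are absorbing and carry rewards $R(s,h)\in[0,1]$, to be specified. Elsewhere, an action $a\in A(s)$ earns $r(a)$ and acts as follows.

- If $a$ is inactive, $s$ moves according to $q$.
- If $a$ is active, it *rings* with probability $M\eta$. A letter $(j,z)\sim\gamma_a(\cdot|\theta)$ is then appended to $h_a$. The state $s$ moves to $j$, or stays if $j=\circ$.
- If $a$ is active and does not ring, $s$ moves to $j\in S_3$ with probability $q(j)$, and to $j\in S_2$ with probability $(1-q(S_3))\bar p(j)$.

This family is admissible on $\Theta'$ for small $\epsilon$, and its number of states does not depend on $\epsilon$.

Let $\ell_h(\theta)$ be the product of the probabilities of the letters in $h$. If $\theta$ has a prior $\nu$ that fits the chart, then only the letters are informative, and the posterior is $\nu_h\propto\ell_h\nu$. Put $\nu_h=\nu$ if $h$ has probability zero. The Bayesian process is thus itself a finite MDP, in which letters have law $\int\gamma_a(\cdot|\theta)\nu_h(\mathrm d\theta)$. Write $\hat B_\epsilon[R](s)$ for its optimal limiting average reward.

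*Proposition 3.1:* With $e=CTM^{-1/6}$, the following hold.

i) If $\nu$ fits the chart and $R(s',h)=\bar B_\epsilon(s',\nu_h)$, then
$$\bar B_\epsilon(s,\nu)\le\hat B_\epsilon[R](s)+e+o(1).$$

ii) Let $f$ be a deterministic strategy of the auxiliary MDP, and assign an $n$-switch strategy $\pi_{s',h}$ to each terminal state. Let $\hat J_{\epsilon,\theta}(s,f)$ be the reward of $f$ in $\hat\Gamma_{\epsilon,\theta}$ with terminal rewards $\underline J_{\epsilon,\theta}(s',\pi_{s',h})$. There is an $(n+|A|K)$-switch strategy $\pi$ such that
$$\underline J_{\epsilon,\theta}(s,\pi)\ge\hat J_{\epsilon,\theta}(s,f)-e-o(1)\qquad\text{for all }\theta\in\Theta'.$$

*Proof:* In the original process, let the controller toss a private coin with success probability $M\eta$ whenever an active action is selected. On success nothing happens and no time passes. Otherwise the action is executed.

The *outcome* of such an attempt is $\circ$ on success. It is the new state if that state lies in $S_1\cup S_3$, and it is the symbol $*$ if the new state lies in $S_2$. Outcomes in $\{\circ\}\cup S_1$ count as rings. Finitely many idle attempts do not affect average rewards.

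We generate the process from two independent i.i.d. sequences for each active action. One lists the outcomes. The other lists *destinations* with law $\tilde q$, one of which is used at each $*$. Cut the destinations into blocks and label them. Fresh randomness is used for inactive actions, and for all actions once some action has rung $K$ times.

Put $H=\lceil M^{2/3}\rceil$. We use four estimates for each active action.

(a) Give the outcomes their law in the auxiliary MDP. This changes the probability of $\circ$ from $M\eta$ to $\eta(M-\sum_jy_j)$. By (3.1), the sum in (2.1) is at most $C\eta/M+o(\eta)$. Hence the first $\lceil2T/\eta\rceil$ outcomes change in law by at most $C\sqrt{T/M}+o(1)$. By Chebyshev's inequality they contain $K$ rings, except with probability $2/K+o(1)$.

(b) Under this new law, let $n_i$ be the number of destinations used before the $i$th ring. Its increments are independent and geometric, with mean $(1+o(1))L$ and variance $(1+o(1))L^2$. By Kolmogorov's inequality,
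$$(i-H)L<n_i<(i+H)L\qquad(1\le i\le K),\tag{3.5}$$
except with probability $K/H^2+o(1)$.

(c) Replacing up to $K$ labeled blocks by ideal blocks changes the law by at most $KM^{-2}+o(1)$.

(d) Giving the entries of $H+1$ blocks the law $\bar p$ changes the law by at most $C\sqrt{H/M}+o(1)$, by (2.1). By Lemma 3.2 iii), the same bound applies to changing $H$ labels from $\beta(\cdot|0)$ to $\beta(\cdot|x)$.

Summed over the active actions, these errors are at most $e+o(1)$.

*Part i).* Fix a strategy, which repeats its attempt after an outcome $\circ$. Consider the following modified process. Outcomes have the law in (a). Initially $H+1$ blocks of independent $\bar p$-entries are available. At each ring a fresh ideal block is made available, and its label is revealed and entered in $h$ together with the outcome. If the available destinations run out, a fresh one is drawn from $\bar p$.

Before the $i$th ring, $H+i$ blocks have been made available, so on (3.5) they never run out. The original and modified processes can therefore be coupled to have the same states and actions forever, except with probability $e+o(1)$.

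Now draw $\theta$ from $\nu$ in the modified process. Given the observed past, only the letters have laws that depend on $\theta$. In particular, the entries of a block do not depend on $\theta$ once its label is known. The posterior given the entire observed history is therefore $\nu_h$.

On reaching a terminal state $(s',h)$, the conditional expectation of $\bar r$ is thus at most $R(s',h)$. Before that time, Lemma 3.2 i) shows that the conditional transition laws of $(s,h)$ are within a factor $1+o(1)$ of those of the Bayesian auxiliary MDP. Lemma 2.2 gives i).

*Part ii).* The controller keeps a record $h$ and attempts $f(s,h)$. At the $i$th ring of an action, the controller records the outcome and a label. For $i\le H$ the label is drawn privately from $\beta(\cdot|0)$. For $i>H$ it is the label of block $i-H$. That block has been fully observed if (3.5) holds, and an arbitrary label is used if it has not. At a terminal state the controller changes to $\pi_{s',h}$. Until then, the deterministic strategy changes only at rings.

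Fix $\theta$. By (a)–(d), up to an error $e+o(1)$, this process agrees with the following one. Outcomes have their auxiliary law. For each active action, independent labels $z_1,\dots,z_K\sim\beta(\cdot|x)$ are drawn in advance, and $z_i$ is recorded at the $i$th ring. Block $b\le K-H$ has law $\Pi_\epsilon(\cdot|z_{b+H})$, and later destinations have law $\tilde q$.

Condition on all these labels. By Lemma 3.2 i) and (3.1), every destination has a conditional law within a factor $1+o(1)$ of $\bar p$. Apply the second part of Lemma 2.2 to the auxiliary chain under $f$ with the labels prescribed. Averaging over the labels gives ii). □

## IV. Asymptotics of the Value and the Limit Control Principle

We now define the limit problem. Fix the objects of Lemma 3.2 for each chart, action, and $M$. Let $(G(s))_{s\in S}$ be the smallest system of sets of functions on $\Theta$ with the following two properties.

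(G1) For each deterministic $f$, the function $\theta\mapsto\lim_{\epsilon\to0}J_{\epsilon,\theta}(s,f)$ belongs to $G(s)$.

(G2) Choose a chart, integers $T,M$, a deterministic auxiliary strategy $f$, and terminal rewards $g_{s',h}(\theta)$ with $g_{s',h}\in G(s')$. Let $\hat g(\theta)$ be the limit as $\epsilon\to0$ of the reward of $f$ in $\hat\Gamma_{\epsilon,\theta}$, starting from $s$. Then $(\hat g-e)^+$, extended by zero outside $\Theta'$, belongs to $G(s)$.

Each element of $G(s)$ comes from a finite plan that does not involve $\epsilon$. The set $G(s)$ is countable. By Lemma 2.1, the limits above are uniform, and the elements of $G(s)$ are continuous with values in $[0,1]$. The *adaptive limit control problem* is

$$B^0(s,\mu):=\sup_{g\in G(s)}\int g\,\mathrm d\mu.\tag{AL}$$

The next lemma says that after a long phase of learning, revealing some of the parameters exactly is worth almost nothing. The parameters must be chosen with care. An exact value of one parameter could be valuable in combination with a very precise estimate of another.

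*Lemma 4.1:* Let $\nu$ fit a chart, and let $\delta>0$. There is an integer $T$ such that, for every permitted $M$, one can assign a nonempty set $U=U(h)\subseteq A'$ to each terminal record with the following property. If
$$R(s,h)=\int B^0\big(s,\nu_h(\cdot\,|\,\chi_U=u)\big)\,\nu_h(\chi_U\in\mathrm du),\qquad R'(s,h)=B^0(s,\nu_h),$$
then $\hat B_\epsilon[R]\le\hat B_\epsilon[R']+\delta$ for all small $\epsilon$.

*Proof:* Let $m=|A'|$. We choose integers $1=t_0<t_1<\dots<t_m=T$ successively. In a terminal record, at most $m-1$ words are shorter than $TM$. Hence one of the $m$ intervals $[t_{i-1}M,t_iM)$ contains no word length. Take the least such $i$, and let $U$ consist of the actions whose words have length at least $t_iM$. All other words are shorter than $t_{i-1}M$.

Fix an initial state and a deterministic auxiliary strategy. For $\nu$-almost every $\theta$, the probability of ending at $(s,h)$ has the form $\alpha(s,h)\ell_h(\theta)$, with $\alpha$ independent of $\theta$. The same formula, with the same $\alpha$, holds if the letter laws are replaced by any other laws. We may regard the letters of each action as drawn in advance.

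Group the terminal states according to $(i,U,s)$, and put $\delta'=\delta/(9m2^mN)$. Given $t_{i-1}$, we show that a large $t_i$ makes the contribution of each group to the expectation of $R-R'$ at most $9\delta'$. The choice will not depend on $M$, $\epsilon$, or the strategy.

Let $\bar\nu$ be the law of $u=\chi_U(\theta)$ under $\nu$, and let $\nu^u$ be the conditional laws. The contribution of a group is

$$\sum_h\alpha(s,h)\left[\int\Big(\sup_g\int g\ell_h\,\mathrm d\nu^u\Big)\bar\nu(\mathrm du)-\sup_g\int g\ell_h\,\mathrm d\nu\right],\tag{4.1}$$

where $g$ ranges over $G(s)$. Write $\ell_h(\theta)=\ell'_h(u)\ell''_h(\theta)$, where $\ell'_h$ collects the letters of actions in $U$.

By (3.3), we can partition $\Theta'$ into Borel cells $\Theta_1,\dots,\Theta_n$, independently of $M$, so that the joint law of the first $t_{i-1}M$ letters of the actions outside $U$ varies by at most $\delta'$ on each cell. Pick $\theta_c\in\Theta_c$, and replace $\ell''_h(\theta)$ by $\ell''_h(\theta_c)$ on $\Theta_c$. The events in the group are disjoint and involve no later letters outside $U$. So the replacement changes each of the two sums in (4.1) by at most $2\delta'$.

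Define the vectors
$$w_h=\big(\ell''_h(\theta_c)\big)_{c\le n},\qquad F_g(u)=\Big(\int_{\Theta_c}g\,\mathrm d\nu^u\Big)_{c\le n}\in[0,1]^n.$$
For any choice of functions $g_h\in G(s)$, the expression (4.1) is now at most

$$4\delta'+\sum_h\alpha(s,h)\int\ell'_h(u)\Big[\sup_g\langle w_h,F_g(u)\rangle-\langle w_h,F_{g_h}(u)\rangle\Big]\bar\nu(\mathrm du).\tag{4.2}$$

For a finite set $G'\subseteq G(s)$, put $\omega(u)=\sup_g\min_{g'\in G'}\|F_g(u)-F_{g'}(u)\|_\infty$. Since $[0,1]^n$ is totally bounded, $\omega(u)$ decreases to zero as $G'$ exhausts $G(s)$. Make three choices in order.

1. Choose $G'$ with $\int\omega\,\mathrm d\bar\nu\le\delta'/n$.
2. Choose Lipschitz maps $\tilde F_g$ on the Euclidean space containing $u$, with $\int\max_{g\in G'}\|\tilde F_g-F_g\|_\infty\,\mathrm d\bar\nu\le\delta'/n$.
3. Let $\hat u$ be the estimate based on the first $t_iM$ letters of each action in $U$. By (3.4), choose $t_i$ so large that $E_u\max_{g\in G'}\|\tilde F_g(\hat u)-\tilde F_g(u)\|_\infty\le\delta'/n$ for every $u$.

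One $t_i$ serves all the finitely many pairs $(U,s)$. On the group, $\hat u$ is a function of $h$. Let $g_h\in G'$ maximize $\langle w_h,\tilde F_g(\hat u)\rangle$. The bracket in (4.2) is then at most $\sum_c\ell''_h(\theta_c)D(u,\hat u)$, where
$$D(u,\hat u)=\omega(u)+2\max_{g\in G'}\|\tilde F_g(\hat u)-F_g(u)\|_\infty.$$

For fixed $c$ and $u$, the number $\alpha(s,h)\ell'_h(u)\ell''_h(\theta_c)$ is the probability of ending at $(s,h)$ when the letters in $U$ have parameter $u$ and the others have parameter $\theta_c$. The sum in (4.2) is therefore at most
$$n\int E_uD(u,\hat u)\,\bar\nu(\mathrm du)\le5\delta'.\qquad\square$$

*Theorem 4.1:* In Cases A and B the following hold.

i) For each $g\in G(s)$ there are an integer $n$ and $n$-switch strategies $\pi_\epsilon$ such that $\underline J_{\epsilon,\theta}(s,\pi_\epsilon)\ge g(\theta)-o(1)$, uniformly in $\theta\in\Theta$.

ii) For every prior $\mu$, both $B_\epsilon(s,\mu)$ and $\bar B_\epsilon(s,\mu)$ converge to $B^0(s,\mu)$.

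*Proof:* Part i) follows by induction on the construction of $g$. Use Lemma 2.1 for (G1), and Proposition 3.1 ii) with Lemma 2.1 for (G2). It follows that $\liminf B_\epsilon\ge B^0$. It remains to prove, for every prior $\nu$, that

$$\limsup_{\epsilon\to0}\bar B_\epsilon(s,\nu)\le B^0(s,\nu).\tag{4.3}$$

We use induction on the rank. For a point mass, Lemma 2.2 with $\lambda=1$ shows that $\bar B_\epsilon$ is attained by a deterministic strategy. Then (4.3) follows from (G1). This is the case treated in [1].

For positive rank, take the chart given by Lemma 3.1 and let $\delta>0$. Choose $T$ by Lemma 4.1, and then choose $M$ with $e\le\delta$. Let $R,R'$ be as in that lemma. We claim that, at every terminal state,

$$\limsup_{\epsilon\to0}\bar B_\epsilon(s',\nu_h)\le R(s',h).\tag{4.4}$$

Take any sequence $\epsilon\to0$ and strategies that asymptotically attain $\bar B_\epsilon(s',\nu_h)$. Condition their rewards on $\chi_U=u$. For almost every $u$ the conditional prior has lower rank, so (4.3) applies to it. The reverse Fatou lemma gives (4.4).

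There are finitely many terminal states. Proposition 3.1 i), (4.4), and Lemma 4.1 now give
$$\limsup\bar B_\epsilon(s,\nu)\le\limsup\hat B_\epsilon[R'](s)+2\delta.$$

At each terminal state choose $g_{s',h}\in G(s')$ with $\int g_{s',h}\,\mathrm d\nu_h\ge R'(s',h)-\delta$. For a deterministic auxiliary strategy $f$, let $\hat g_f$ be the corresponding limit in (G2). The Bayesian auxiliary MDP has a deterministic optimal strategy, and its path law is the $\nu$-mixture of those of $\hat\Gamma_{\epsilon,\theta}$. Hence
$$\limsup\hat B_\epsilon[R'](s)\le\max_f\int\hat g_f\,\mathrm d\nu+\delta\le B^0(s,\nu)+e+\delta,$$
where the last inequality is (G2). Since $e\le\delta$ and $\delta$ is arbitrary, (4.3) follows. □

For the Bayes problem, separation can now be removed.

*Corollary 4.1 (Adaptive Limit Control Principle):* Let $q_{\epsilon,d}=p+\epsilon d$, and let $\mu$ be any compactly supported prior on disturbances. Then $B_\epsilon(s,\mu)$ converges as $\epsilon\to0$. For every $\delta>0$ there is an $n$ such that, for all small $\epsilon$, some $n$-switch strategy is $\delta$-optimal. The same is true for every prior in Case B.

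*Proof:* In Cases A and B this is immediate from Theorem 4.1. For a general $\mu$, let $\Theta_c$ consist of the disturbances in its support that have no rare entry in $(0,c)$. This set is compact and separated, and $\mu(\Theta_c)\to1$ as $c\to0$. Conditioning on $\Theta_c$ changes the expected reward of every strategy by at most $1-\mu(\Theta_c)$, for every $\epsilon$. Apply Theorem 4.1 on $\Theta_c$ with $c$ small. □

*Corollary 4.2:* In Cases A and B, put $J^0_\theta(s)=\lim_{\epsilon\to0}J_{\epsilon,\theta}(s)$. Then
$$\lim_{\epsilon\to0}V_\epsilon(s)=\min_\mu B^0(s,\mu),\qquad\lim_{\epsilon\to0}\mathrm{Reg}_\epsilon(s)=\max_\mu\Big[\int J^0_\theta(s)\,\mu(\mathrm d\theta)-B^0(s,\mu)\Big].$$
For either criterion and every $\delta>0$, there is an $n$ such that, for all small $\epsilon$, some $n$-switch strategy is $\delta$-optimal.

*Proof:* Let $b$ be continuous on $\Theta$. The priors form a weakly compact convex set, so the minimax theorem [17] gives
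$$\sup_{g\in\operatorname{conv}G(s)}\min_\theta\,[g(\theta)-b(\theta)]=\min_\mu\Big[B^0(s,\mu)-\int b\,\mathrm d\mu\Big].$$
Consider $\sup_\pi\inf_\theta[J_{\epsilon,\theta}(s,\pi)-b(\theta)]$. By Theorem 4.1 i) and an initial lottery, its lower limit is at least the left side. By Theorem 4.1 ii), its upper limit is at most the right side.

Take $b=0$ for the first formula. For the second take $b(\theta)=J^0_\theta(s)$. This function is the continuous uniform limit of $J_{\epsilon,\theta}(s)$, by Lemma 2.1 and the finiteness of the set of deterministic strategies. □

## V. Discounted Case and Computation

For a fixed discount factor, a small disturbance is negligible [1]. This is no longer so when the horizon grows as $\epsilon\to0$.

*Proposition 5.1:* Let $k\ge1$ be an integer. Replace the limiting average reward by $(1-\alpha)\sum_t\alpha^tE\,r(a_t)$, with $\alpha=1-\epsilon^k$. The Bayes value still converges under the assumptions of Corollary 4.1. The worst-case value and the minimax regret still converge in Cases A and B.

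*Proof:* Between the selection and the execution of each action $a$, insert a chain of $k$ transitions, each of known probability $\epsilon$. At the first failure, $a$ is executed. If all $k$ succeed, the process is absorbed in a state with reward $r(a)$.

The added observations are independent of $\theta$, and the limiting average reward of the new model is the normalized discounted reward of the old one. The construction preserves additivity, separation, and analyticity. □

*Proposition 5.2:* In Case B, suppose that the transition laws are polynomials with rational coefficients. Then $\lim V_\epsilon(s)$, and $B^0(s,\mu)$ for rational $\mu$, can be computed to any prescribed accuracy.

*Proof:* We compute $B^0(s,\nu)$ for computable priors with known support, by recursion on the support. For a point mass, use (G1). Otherwise construct the chart in Lemma 3.1, whose data $\chi_a(\theta)$ are algebraic numbers. Proposition 3.1 i), Theorem 4.1, and (G2) give
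$$\big|B^0(s,\nu)-\lim_{\epsilon\to0}\hat B_\epsilon[R'](s)\big|\le e.$$

Define $R$ as in Lemma 4.1, now with $U=\{a\}$, where $h_a$ has length $K$. By (3.4), that word identifies $\chi_a(\theta)$ except with probability $C'/\sqrt T$, where $C'$ is computable from the gaps between its finitely many values. Choosing the terminal function according to this estimate shows that
$$0\le\hat B_\epsilon[R]-\hat B_\epsilon[R']\le C'/\sqrt T.$$
Choose $T$, and then $M$, to make both errors small.

The rewards $R$ involve priors with smaller supports and can be computed recursively. The set $\mathcal Z$ and the number $\kappa$ can be found by numerical search in (3.2). For each of the finitely many deterministic auxiliary strategies, the formulas used in Lemma 2.1 give the limit reward. Their terms have known orders in $\epsilon$ and computable positive leading coefficients, so no cancellation occurs.

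Finally, $B^0(s,\cdot)$ is 1-Lipschitz in total variation, so its minimum can be approximated on a finite grid. □

We claim neither a rate of convergence in $\epsilon$ nor an efficient running time.

## VI. Necessity of the Restrictions

In these examples, a *guess* is an irreversible action that is rewarded as in the Introduction.

*Example 6.1 (Separation in Corollary 4.2):* Let $t\in\{0\}\cup\{4^{-n}:n\ge1\}$ be unknown. In a *race*, a state is left for exit I with probability $\epsilon t$, and for a second state with probability $\epsilon$. The second state leads to exit II with probability $\epsilon$, and otherwise back to the first state. Exit I is reached with probability $t/(t+\epsilon)$.

Run two races in succession. Absorb the process with reward 1 if their exits agree, and with reward 0 otherwise. This is an additive perturbation with a compact set of disturbances, and
$$V_\epsilon=\min_t\Big[1-\frac{2t\epsilon}{(t+\epsilon)^2}\Big].$$
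For large $n$, this equals $1/2$ at $\epsilon=4^{-n}$ and $5/9$ at $\epsilon=2\cdot4^{-n}$. So the worst-case value diverges, although every Bayes value converges by Corollary 4.1.

*Example 6.2 (Additivity in Corollary 4.1):* The results of [1] extend to polynomial disturbances. With a continuum of unknown parameters, ours do not. Let $b,c_1,c_2,\dots$ be independent fair bits, and put $t=\sum_nc_n4^{-n}$. The controller may toss, as often as desired, a coin whose probability of heads is $1/2+\epsilon t+\epsilon^2b$, and then guesses $b$.

Repeated tossing reveals $t+\epsilon b$ in the limit, and nothing more. Hence
$$B_\epsilon=\tfrac12+\tfrac12\big\|\operatorname{Law}(t)-\operatorname{Law}(t+\epsilon)\big\|.$$
Translation by $4^{-n}$ carries the part of the law with $c_n=0$ onto the part with $c_n=1$. Thus $B_\epsilon\le3/4$ at $\epsilon=4^{-n}$. Translation by $2\cdot4^{-n}$ makes the $n$th base-four digit equal to 2 or 3. Thus $B_\epsilon=1$ at $\epsilon=2\cdot4^{-n}$. The Bayes value therefore diverges for a quadratic perturbation.

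*Example 6.3 (Knowledge of $\epsilon$):* In [1], one strategy serves all small $\epsilon$. This is impossible here, even with two disturbances. Let the coin in Example 6.2 have probability $1/2+\epsilon b$ instead, with $b\in\{0,1\}$. Then $V_\epsilon=1$.

Fix a strategy that does not depend on $\epsilon$, and let $v$ be its probability of ever guessing 0 when $b=0$. Its reward for $b=0$ is $v$. As $\epsilon\to0$, any fixed number of tosses has asymptotically the same law for both values of $b$. Its reward for $b=1$ therefore has upper limit at most $1-v$. No such strategy guarantees more than $1/2$ in the limit.

Uncertainty about $\epsilon$ up to a bounded factor is nevertheless covered by Case A. If $\Theta$ is compact and separated, so is $\{td:1\le t\le t_1,\ d\in\Theta\}$ for every finite $t_1\ge1$.
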